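\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\fr}{\mathcal F}
\newcommand{\cn}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\crr}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\fri}{\mathfrak I}
\newcommand{\bS}{\mathbf S}
\newcommand{\nn}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{\mathbf 1}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Fm}{F_{\mathrm{msg}}}
\newcommand{\Fe}{F_{\mathrm{ent}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof that Correlation Replaces Common Randomness for Finite Arbitrarily Varying Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

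\begin{abstract}
Boche and N\"otzel showed that the randomness assisted message and entanglement transmission capacities of a finite arbitrarily varying quantum channel can be reached with any i.i.d.\ source of dependent pairs that is hidden from the adversary, even if only one pair is available per $r$ channel uses. We give a short proof of this theorem whose only external tool is Hoeffding's inequality. One covariance computation turns a fixed random code into a way of sending a bit with a bias that the adversary cannot remove. Repeating it conveys the key of a good random code. Messages and entanglement are treated together, and no symmetrizability condition, capacity formula or separation theorem is used.
\end{abstract}

\section{Introduction and Historical Remarks}

A finite arbitrarily varying quantum channel (AVQC) is a finite family $\fri=\{\cn_s\}_{s\in\bS}$ of channels between two fixed systems. Once sender and receiver have announced a protocol for $l$ channel uses, an adversary decides which member of the family acts in each use. Shared randomness that the adversary cannot see is a defence against this attack. We compare two forms of it.

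\medskip\noindent
\textbf{1) Random codes.} Encoder and decoder are drawn together from an arbitrary distribution.

\medskip\noindent
\textbf{2) $((X,Y),r)$-correlated codes.} There are $\lfloor l/r\rfloor$ independent copies of a pair $(X,Y)$. The encoder may depend on the copies of $X$ and the decoder on the copies of $Y$.

\medskip
The main theorem of Boche and N\"otzel \cite{bn} says that both classes have the same capacities, for messages under the average error criterion and for entanglement, as soon as $X$ and $Y$ are dependent. For classical channels this is due to Ahlswede and Cai \cite{ac}. The proofs, including ours, use Ahlswede's elimination technique \cite{a}, which was adapted to quantum channels in \cite{abbn,bbjn}: a random code is thinned out to $l^2$ codes, and the sender tells the receiver which one is in use. The difficulty is to show that the source allows this short key to be sent at all.

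In \cite{ac} that step rests on the positivity theorem of Csisz\'ar and Narayan \cite{cn}. The proof in \cite{bn} argues by contraposition through a chain of auxiliary channels. It invokes the symmetrizability theorem of Ahlswede and Blinovsky \cite{ab}, the formula for the random capacity of classical-quantum channels \cite{ab,bbjn}, and \cite{cn}. A later route is due to Boche, Cai and Cai \cite{bcc}, who treat classical-quantum channels with a stronger adversary that knows the codeword. They construct two encodings from the Hamming weight classes of source sequences, show by a rank argument that the resulting convex sets of outputs are disjoint, and separate these by a hyperplane.

We replace this step by an explicit protocol, whose analysis is the single computation (\ref{eq:mean}). Each signal state of one fixed random code gets its own copy of $(X,Y)$. The sender picks a signal state at random and uses its $X$ to decide whether to send it. The receiver independently picks a signal state, tests for it, and weights the outcome with a centred function of its $Y$. When the picks differ, the result has mean zero whatever the adversary does. When they agree, the guarantee of the random code applies.

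Two ideas in this protocol have appeared before. Attaching a source pair to each label, so that correlation shows up only when the labels coincide, is the device by which Bavarian, Gavinsky and Ito test equality in communication complexity \cite[Section 4]{bgi}. Masking input and output with correlated bits is used by N\"otzel and Seitz for a particular optical channel \cite{ns}. Our contribution is to apply these ideas to the signal states and decoding operators of a random code, which makes any further analysis of the channel unnecessary.

Sections \ref{sec:not} to \ref{sec:main} contain notation, definitions and statements. The proof occupies Sections \ref{sec:bit} and \ref{sec:proof}. Section \ref{sec:conv} deduces the classical-quantum version and reconciles two conventions for rates. The other results of \cite{bn} are neither used nor reproved.

\section{Notation}\label{sec:not}

Hilbert spaces are complex and finite dimensional. We write $\mathcal C(\hr,\kr)$ for the completely positive trace preserving maps from operators on $\hr$ to operators on $\kr$, and $\crr^\ast$ for the adjoint of such a map $\crr$. Further, $[N]:=\{1,\ldots,N\}$, $\log$ is the binary logarithm, $\eins$ is the identity operator and $\eins\{\cdot\}$ is the indicator of an event.

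The pair $(X,Y)$ takes finitely many values and has distribution $p$ with marginals $p_X,p_Y$. Its independent copies are $(X_1,Y_1),(X_2,Y_2),\ldots$. Its mutual information $I(X,Y)$ is positive exactly if $p\neq p_X\times p_Y$.

Hoeffding's inequality \cite{h} is used in the following form. If $V_1,\ldots,V_t$ are independent and each takes values in an interval of length one, then
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\frac1t\sum_{j=1}^t(V_j-\E V_j)\leq-\lambda\Big)\leq e^{-2t\lambda^2}\qquad(\lambda>0).
\end{equation}

\section{Definitions}\label{sec:def}

Let $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$ with $|\bS|<\infty$, and put $\cn_{s^l}:=\cn_{s_1}\otimes\cdots\otimes\cn_{s_l}$ for $s^l\in\bS^l$. We phrase the definitions of \cite{bn} so that they cover both tasks at once.

\begin{definition}
An $(l,M)$-code is a pair $c=(\cP,\crr)\in\mathcal C(\fr,\hr^{\otimes l})\times\mathcal C(\kr^{\otimes l},\fr')$, where $\fr=\mathbb C^M\subset\fr'$. Its signal states are $\rho_i:=\cP(|i\rangle\langle i|)$ and its decoding operators are $D_i:=\crr^\ast(|i\rangle\langle i|)$, $i\in[M]$. With $\psi:=M^{-1/2}\sum_i|ii\rangle$, its average success probability and entanglement fidelity are
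\begin{align*}
\Fm(c,s^l)&:=\frac1M\sum_{i=1}^M\tr\{D_i\,\cn_{s^l}(\rho_i)\},\\
\Fe(c,s^l)&:=\big\langle\psi,\big(\mathrm{id}\otimes(\crr\circ\cn_{s^l}\circ\cP)\big)(|\psi\rangle\langle\psi|)\,\psi\big\rangle.
\end{align*}
The letter $F$ stands for either of the two.
\end{definition}

We have $D_i\geq0$ and $\sum_iD_i\leq\eins$. Every choice of $M$ states and a measurement with $M$ outcomes arises in this way, so $\Fm$ describes the usual message transmission codes. Both criteria take values in $[0,1]$ and are linear in $\crr\circ\cn_{s^l}\circ\cP$. From $|\psi\rangle\langle\psi|\leq\sum_i|ii\rangle\langle ii|$ we get
\begin{equation}\label{eq:compare}
\Fe\leq\Fm.
\end{equation}

\begin{definition}
A random $(l,M)$-code is a random variable $C$ with values in the $(l,M)$-codes (for a fixed $\fr'$) such that every $F(C,s^l)$ is measurable. It is $((X,Y),r)$-correlated if $C=(\cP_{X^n},\crr_{Y^n})$, where $n=\lfloor l/r\rfloor$, for some families of encoders $\cP_{x^n}$ and decoders $\crr_{y^n}$.
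\end{definition}

\begin{definition}\label{def:rate}
A rate $R\geq0$ is achievable with a class of random codes if the class contains $(l,M_l)$-codes $C_l$, $l\in\nn$, with
\[
\liminf_{l\to\infty}\frac1l\log M_l\geq R,\qquad\lim_{l\to\infty}\min_{s^l\in\bS^l}\E F(C_l,s^l)=1.
\]
For $F=\Fm$, the supremum of the achievable rates is called $\overline C_{\mathrm{random}}(\fri)$ for all random codes and $\overline C(\fri,r,(X,Y))$ for correlated codes. For $F=\Fe$, the two suprema are $\A_{\mathrm{random}}(\fri)$ and $\A(\fri,r,(X,Y))$.
\end{definition}

A finite arbitrarily varying classical-quantum channel (AVcqC) is a finite family $\mathbb W=\{W_s\}_{s\in\bS}$ of maps from a finite alphabet $\mathbf Z$ to the states on $\kr$. Its message transmission capacities are defined in the same way, with codewords in $\mathbf Z^l$ in place of signal states.

\section{Main Results}\label{sec:main}

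The following statements are Theorems 2 and 3 and Corollary 1 of \cite{bn}.

\begin{theorem}[Boche and N\"otzel]\label{thm}
Let $\fri$ be a finite AVQC, let $(X,Y)$ take finitely many values and satisfy $I(X,Y)>0$, and let $r\in\nn$. Then
\[
\overline C(\fri,r,(X,Y))=\overline C_{\mathrm{random}}(\fri),\qquad\A(\fri,r,(X,Y))=\A_{\mathrm{random}}(\fri).
\]
\end{theorem}

\begin{corollary}\label{cor}
For $(X,Y)$ and $r$ as in Theorem \ref{thm}, every finite AVcqC $\mathbb W$ satisfies $\overline C(\mathbb W,r,(X,Y))=\overline C_{\mathrm{random}}(\mathbb W)$.
\end{corollary}

\begin{remark}\label{rem}
For $\overline C_{\mathrm{random}}(\fri)$, unlike the other capacities above, \cite[Definition 12]{bn} measures the rate by $\limsup$ instead of $\liminf$. This gives the same number, as we verify in Section \ref{sec:conv}.
\end{remark}

\section{Impact of Correlation on a Single Bit}\label{sec:bit}

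\begin{lemma}\label{lem:bit}
Let $I(X,Y)>0$, and let $c_1,\ldots,c_K$ be $(m,M)$-codes with $M\geq2$ and
\[
\frac1K\sum_{k=1}^K\Fm(c_k,s^m)\geq\frac34\qquad\forall s^m\in\bS^m.
\]
Then there are $\delta>0$ and a protocol with the following property. It uses $m$ channel uses, $N:=KM$ source pairs and local random choices. The sender holds a sign $b\in\{+1,-1\}$, the receiver outputs a number $V$ in a fixed interval of length one, and $\E[bV]\geq\delta$ for both signs and all $s^m\in\bS^m$.
\end{lemma}

\begin{proof}
List the signal states of all $K$ codes, each with its decoding operator, as $(\rho_u,D_u)_{u\in[N]}$. Fix any state $\sigma$ on $\hr^{\otimes m}$. The hypothesis and $\sum_uD_u\leq K\eins$ give
\begin{equation}\label{eq:gap}
\frac1N\sum_{u=1}^N\tr\{D_u\,\cn_{s^m}(\rho_u-\sigma)\}\geq\frac34-\frac1M\geq\frac14\qquad\forall s^m\in\bS^m.
\end{equation}
Since $p$ and $p_X\times p_Y$ are different probability distributions, there is a point with $\kappa:=p(x_0,y_0)-p_X(x_0)p_Y(y_0)>0$. Let $f(x_0):=1$ and $f(x):=-1$ for $x\neq x_0$, and let $g(y):=\eins\{y=y_0\}-p_Y(y_0)$. Then
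\begin{equation}\label{eq:cov}
\E\,g(Y_v)=0,\qquad\E\big[\eins\{f(X_u)=b\}\,g(Y_v)\big]=b\kappa\,\eins\{u=v\}.
\end{equation}
Sender and receiver draw $u\in[N]$ and $v\in[N]$, respectively, uniformly and independently of each other and of the source.
\begin{itemize}
\item The sender transmits $\rho_u$ if $f(X_u)=b$, and $\sigma$ otherwise.
\item The receiver measures $(D_v,\eins-D_v)$ and outputs $V:=g(Y_v)$ on the first outcome and $V:=0$ on the second.
\end{itemize}
Thus $V\in[-p_Y(y_0),1-p_Y(y_0)]$, and by (\ref{eq:cov})
\begin{align}
\E V&=\frac1{N^2}\sum_{u,v=1}^N\E\Big[g(Y_v)\,\tr\big\{D_v\,\cn_{s^m}\big(\sigma+\eins\{f(X_u)=b\}(\rho_u-\sigma)\big)\big\}\Big]\nonumber\\
&=\frac{b\kappa}{N^2}\sum_{u=1}^N\tr\{D_u\,\cn_{s^m}(\rho_u-\sigma)\}.\label{eq:mean}
\end{align}
By (\ref{eq:gap}), the claim holds with $\delta:=\kappa/(4N)$.
\end{proof}

\section{Impact of Correlation on Message and Entanglement Transmission}\label{sec:proof}

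The next lemma is Ahlswede's sampling argument \cite{a}.

\begin{lemma}[Random Code Reduction]\label{lem:red}
Let $2\sqrt l>\ln|\bS|$ and $K\geq l^2$, and let $G_1,\ldots,G_K$ be independent random functions from $\bS^l$ to $[0,1]$. With positive probability,
\[
\frac1K\sum_{k=1}^KG_k(s^l)\geq\frac1K\sum_{k=1}^K\E G_k(s^l)-l^{-1/4}\qquad\forall s^l\in\bS^l.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:hoeffding}) and the union bound, this fails with probability at most $|\bS|^le^{-2l^{3/2}}<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $F\in\{\Fm,\Fe\}$. Correlated codes are random codes. It therefore suffices to show that a rate $R>0$ achieved by random $(l,M_l)$-codes $C_l$ is also achieved by correlated codes.

Apply Lemma \ref{lem:red} to the functions $F(\,\cdot\,,s^l)$ evaluated at $l^2$ independent copies of $C_l$. For all large $l$ this gives $(l,M_l)$-codes $(\cP^l_k,\crr^l_k)$, $k\in[l^2]$, with
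\begin{equation}\label{eq:few}
\frac1{l^2}\sum_{k=1}^{l^2}F\big((\cP^l_k,\crr^l_k),s^l\big)\geq1-\eps_l\qquad\forall s^l\in\bS^l,
\end{equation}
where $\eps_l\to0$. Fix one such length $m$ with $M_m\geq2$ and $\eps_m\leq1/4$. By (\ref{eq:compare}), Lemma \ref{lem:bit} applies to the codes of this length. From now on $m$, $N$ and $\delta$ are constants.

For a total block length $L$ put
\[
a:=\lceil2\log L\rceil,\qquad l:=L-ma^2,\qquad n:=\lfloor L/r\rfloor.
\]
Let $L$ be so large that (\ref{eq:few}) holds and $Na^2\leq n$. As $l^2\leq2^a$, we can name the elements of $[l^2]$ by distinct strings of $a$ signs.

The sender draws a key $k\in[l^2]$ uniformly and encodes the input with $\cP^l_k$ into the first $l$ channel uses. In the remaining $ma^2$ uses, each of the $a$ signs of $k$ is sent $a$ times by the protocol of Lemma \ref{lem:bit}, always with fresh source pairs and fresh local choices. The receiver estimates each sign by the sign of the sum of its $a$ outputs. This yields a key $j$ (put $j=1$ if a sum vanishes or the string names no key), and the receiver applies $\crr^l_j$ to the first $l$ channel outputs.

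This is a correlated code. Indeed, averaging over the local choices turns the second part into states $\tau_{k,x^n}$ and measurements $(E_{j,y^n})_{j\in[l^2]}$, and the code is
\[
\cP_{x^n}(A):=\frac1{l^2}\sum_k\cP^l_k(A)\otimes\tau_{k,x^n},\qquad
\crr_{y^n}(A\otimes B):=\sum_j\tr\{E_{j,y^n}B\}\,\crr^l_j(A).
\]

Fix $s^L=(s^l,s')$, and let $q(j|k):=\E\,\tr\{E_{j,Y^n}\cn_{s'}(\tau_{k,X^n})\}$ be the probability that the key $k$ is read as $j$. Given $k$, the $a^2$ outputs are independent, because $\cn_{s'}$ is a product channel and the runs share no channel uses, source pairs or local choices. A sign $b$ is read correctly unless the sum of its $a$ variables $bV$, each of mean at least $\delta$, is nonpositive. By (\ref{eq:hoeffding}) and the union bound,
\[
q(k|k)\geq1-ae^{-2a\delta^2}\qquad\forall k\in[l^2].
\]
Linearity and nonnegativity of $F$, together with (\ref{eq:few}), now give
\begin{align*}
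\E F\big((\cP_{X^n},\crr_{Y^n}),s^L\big)&=\frac1{l^2}\sum_{k,j}q(j|k)\,F\big((\cP^l_k,\crr^l_j),s^l\big)\\
&\geq\big(1-ae^{-2a\delta^2}\big)(1-\eps_l).
\end{align*}
The bound does not depend on $s^L$ and tends to one as $L\to\infty$. Since $l/L\to1$, we also have $\liminf_{L\to\infty}\frac1L\log M_l\geq R$.
\end{proof}

\section{Classical Inputs and Equivalence of the Rate Conventions}\label{sec:conv}

Both arguments in this section are standard, and neither was needed above. The first removes the randomization from an encoder, as in the classical theory \cite{a}. The second is concatenation with a random outer code.

\begin{proof}[Proof of Corollary \ref{cor}]
Only `$\geq$' needs proof, so let $0<R<\overline C_{\mathrm{random}}(\mathbb W)$. Random codes for $\mathbb W$ are also random codes for the AVQC given by $\cn_s(\rho):=\sum_{z\in\mathbf Z}\langle z|\rho|z\rangle W_s(z)$. By Theorem \ref{thm}, correlated $(l,M_l)$-codes achieve $R$ over this AVQC. Call their signal states $\rho_{i,x^n}$ and their decoding operators $D_{i,y^n}$.

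The channel $\cn_{s^l}$ sees only the diagonal of $\rho_{i,x^n}$, which is a distribution on $\mathbf Z^l$. Draw a codeword $z^l(i,x^n)$ from it, independently for all $(i,x^n)$. The functions
\[
G_i(s^l):=\sum_{x^n,y^n}p^{\otimes n}(x^n,y^n)\,\tr\big\{D_{i,y^n}W_{s^l}\big(z^l(i,x^n)\big)\big\}\qquad(i\in[M_l])
\]
are independent, and $\frac1{M_l}\sum_i\E G_i(s^l)$ is the success probability of the original code. For large $l$ we have $M_l\geq l^2$. By Lemma \ref{lem:red}, some choice of codewords loses at most $l^{-1/4}$ in success probability for every $s^l$. Hence correlated codes achieve $R$ over $\mathbb W$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Let $R>0$ be achievable for messages with random codes in the $\limsup$ sense, and let $0<\eps<1/2$. By Lemma \ref{lem:red} there is a finitely supported random $(m,M)$-code with $m\geq1/\eps$, $\log M\geq m(R-\eps)$ and success probability at least $1-\eps$ for all $s^m$.

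For block length $L$, use $t:=\lfloor L/m\rfloor$ independent copies of this code and ignore the leftover channel uses. As a further part of the shared randomness, assign independent uniform words in $[M]^t$ to $J:=\lceil4^{-t}M^{(1-2\eps)t}\rceil$ messages. A message is sent letter by letter. The receiver decodes the $t$ letters and looks for a unique word that agrees with them in at least $(1-2\eps)t$ places.

Fix the message and $s^L$. The letters are decoded correctly independently of each other, each with probability at least $1-\eps$. By (\ref{eq:hoeffding}), the true word fails the test with probability at most $e^{-2t\eps^2}$. Every other word is independent of the decoded letters and passes with probability at most $2^tM^{-(1-2\eps)t}$. The error probability is thus at most $e^{-2t\eps^2}+2^{-t}$, and
\[
\liminf_{L\to\infty}\frac1L\log J\geq(1-2\eps)(R-\eps)-2\eps.
\]
Letting $\eps\to0$ shows that the capacity of Definition \ref{def:rate} is at least $R$. The reverse comparison is immediate.
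\end{proof}

\medskip\noindent
\emph{Final Remarks.} The proof of Theorem \ref{thm} spends $O(\log^2L)$ source pairs, far fewer than the theorem allows. The order $\log L$, known from the construction in \cite{bn} and from \cite{wb}, is recovered by a small change. Name the keys by words $(b_1,\ldots,b_t)$ of signs at mutual Hamming distance at least $t/4$. By (\ref{eq:hoeffding}), a greedy choice yields at least $e^{t/8}$ such words. Send each sign once and decode by maximizing $\sum_ib_iV_i$. Again by (\ref{eq:hoeffding}), the key is misread with probability at most $L^2e^{-t\delta^2/2}$, so $t=O(\log L)$ suffices.

As in \cite{bn}, the adversary here sees neither the source nor the transmitted signal. We make no claim about the informed adversary of \cite{bcc}.

\end{document}
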